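# The exact speed limit and sharp concentration for proportion estimation via integral equations: the case of Gamma random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Chen's estimators of the proportion of false bounded or one-sided nulls on the means of $m$ independent Gamma random variables with known shape $\sigma$. Their bias vanishes as a speed $t$ grows, and the concentration of their stochastic error was left open. We prove a concentration inequality, valid for all means and for all $t$ at once, that involves the data only through the largest observation $z_*$. It shows that the error is polynomially small up to any fixed fraction of
$$\hat t_m=\frac{(\ln m)^2}{2\max\{\sigma,1\}\,z_*}.$$
Conversely, for the usual weight functions and a largest mean bounded away from zero, the error diverges at nonrandom speeds $t\to\infty$ that exceed $\hat t_m$ by a fixed factor. For the same weights and means at most $M$, where $M$ is no smaller than the upper endpoint of the null, we locate the limiting speed up to an additive constant. It is at least twice the known speed. Below it, the worst-case failure probability at a nonrandom diverging speed is of log-normal type, whereas a fixed fraction of $\hat t_m$ makes it stretched exponential in $m$.

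**Keywords:** Composite null hypothesis · concentration inequality · Lebesgue–Stieltjes integral equations · proportion of false null hypotheses · random energy model

## 1 Introduction

Adaptive multiple testing procedures need an estimate of the proportion of false null hypotheses. One way to obtain it is to smooth the indicator of the null set at resolution $1/t$ and to estimate the smoothed proportion without bias. A larger $t$ resolves parameters closer to the boundary of the null and permits smaller proportions, but it inflates the stochastic error. The reach of the method is therefore set by the largest usable $t$. We determine this speed for the estimators that Chen (2019b) constructed for composite nulls on Gamma means.

### 1.1 Review of existing works

For Gaussian means the method is due to Jin (2008); see Cai and Jin (2010) for optimal rates. There the summands are bounded trigonometric functions. Chen (2019a) treated a point null for the Gamma family, and Chen (2019b) treated bounded and one-sided nulls. Here the summands are unbounded, oscillating Bessel series.

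The analysis in Chen (2019b) rests on a variance bound and Chebyshev's inequality. It allows speeds of order $\ln m/\max_i\mu_i$, which depend on the unknown largest mean. Appendix A.5 of that paper explains why better concentration could not be obtained and raises this as a possibly open problem. We know of no earlier lower bound for the stochastic error of these estimators.

The closest probabilistic work concerns the random energy model at complex temperature. Derrida (1991) found its phases by truncating at the extreme energy. Kabluchko and Klimovsky (2014) made this rigorous and proved limit theorems, including a normal limit with half the variance at criticality. Real exponential sums, including the critical window, are treated by Ben Arous et al. (2005) and Kabluchko (2011). We borrow the truncation idea from this literature, and Theorem 3(ii) below is the analogue of its critical limit theorems. Those results are asymptotic and concern identically distributed summands, while our two main theorems are finite-sample statements for heterogeneous means. Weighting an empirical characteristic function to control all frequencies at once is an idea used by Neumann and Reiß (2009).

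### 1.2 Main contributions and summary of results

The observations are independent throughout. The lower bounds assume a weight proportional to $(1-|s|)^\nu$ for an integer $\nu\ge0$, which covers both weights proposed by Chen (2019b), and a largest mean bounded away from zero.

- **Concentration.** Theorem 1 is an empirical Bernstein-type inequality with no condition on the means. Corollary 3 shows that it is attained, up to logarithmic factors, at sub-Gaussian speeds and failure probabilities down to $e^{-o(m)}$.
- **The speed limit for arbitrary means.** Theorem 2 shows that, beyond the observable speed $\hat t_m$, the oscillating summands do not cancel. Hence some diverging speed gives a vanishing error if and only if $\max_k\mu_{(k)}\ln(k+1)=o(\ln^2m)$, where $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$ are the ordered means.
- **Bounded means.** When the means are at most $M$, with $M$ no smaller than the upper endpoint of the null, Theorems 3 and 4 give the worst-case variance, the limiting speed with its $\ln\ln m$ term, and the exponent of the failure probability.

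The lower bounds concern Chen's estimators, which are the only unbiased estimators of their smoothed targets. They are not minimax bounds over all estimators of the proportion.

### 1.3 Notations and conventions

We write $L=\ln m$, $\bar\sigma=\max\{\sigma,1\}$ and $\iota=\sqrt{-1}$. The symbol $\rightsquigarrow$ denotes convergence in probability, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ may change between occurrences. They depend only on fixed quantities ($\sigma,a,b,\omega,\phi,c_0,M$ below), never on $m$, $t$ or the means. We write $A\asymp B$ if $cB\le A\le CB$. Uniformity in the means refers to a supremum taken outside the probability.

### 1.4 Organization of article

Section 2 recalls the estimators. Section 3 treats arbitrary means, Section 4 treats bounded means, and Section 5 is a discussion. Appendix A contains auxiliary results, and Appendices B and C contain the proofs.

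## 2 Preliminaries

### 2.1 The estimation problem

Let $z_i=\mu_iY_i/\sigma$ for $1\le i\le m$, where the $Y_i$ are independent with density $y^{\sigma-1}e^{-y}/\Gamma(\sigma)$. Put $z_*=\max_iz_i$ and $\mu_*=\max_i\mu_i$. We will often use
$$Q(y):=\Pr(Y_1>y)\asymp(1+y)^{\sigma-1}e^{-y},\qquad y\ge0.\tag{1}$$
The null set is $(a,b)$ or $(-\infty,b)$, with $0<a<b$ fixed, and $\pi_{1,m}$ is the proportion of means outside it.

### 2.2 The matching functions

With $(\sigma)_n=\Gamma(\sigma+n)/\Gamma(\sigma)$, define
$$h(w)=\sum_{n\ge0}\frac{(\iota w^2/2)^n}{n!\,(\sigma)_n},\qquad k(s,x)=h\big(\sqrt{2\sigma sx}\big).$$
Then $\mathbb E\,k(s,z_i)=e^{\iota s\mu_i}$. Let $\omega$ be an even probability density on $[-1,1]$ of bounded variation. For $\tau\in\{a,b\}$, put
$$D_\tau(t,x)=\frac1\pi\int_0^t\Im\{k(s,x)e^{-\iota s\tau}\}\frac{ds}s,$$
$$P_\tau(t,x)=2\Re\int_0^1k(tu/\sigma,x)\,e^{-\iota tu\tau/\sigma}\omega(u)\,du.$$
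Summing the series in Constructions I and II of Chen (2019b) gives the matching functions
$$K=D_a-D_b-\tfrac12(P_a+P_b)\qquad\text{and}\qquad K=\tfrac12-D_b-\tfrac12P_b\tag{2}$$
for the bounded and the one-sided null, respectively.

The estimator is $\hat\varphi_m(t,\mathbf z)=m^{-1}\sum_i\{1-K(t,z_i)\}$. Its mean is $\varphi_m(t,\boldsymbol\mu)$, and its stochastic error is
$$e_m(t)=\hat\varphi_m(t,\mathbf z)-\varphi_m(t,\boldsymbol\mu).$$
By completeness of the Gamma family, $\varphi_m(t,\cdot)$ has no other unbiased estimator.

Let $u_m$ be the smallest nonzero distance between a mean and a finite endpoint of the null set. Appendix A.4 of Chen (2019b) shows that
$$|\varphi_m(t,\boldsymbol\mu)-\pi_{1,m}|\le C(1+u_m^{-1})/t\qquad\text{when }t\ge C(1+u_m^{-1}).\tag{3}$$

The largest frequency $s$ in (2) is $T=t\bar\sigma/\sigma$. All speeds covered by Chen's consistency theorems satisfy $T\mu_*\le L/4$. Our results are expressed through
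$$W_t=\sqrt{2\sigma Tz_*}=L\sqrt{t/\hat t_m},\qquad \hat t_m=\frac{L^2}{2\bar\sigma z_*}.$$

**Definition 1.** A function $g$ on $[0,\infty)$ is *admissible with bandwidth $T$* if
$$g(x)=\Re\Big[\alpha\{k(T,x)-1\}+\int_0^T\{k(s,x)-1\}\rho(s)\,ds\Big]$$
for a complex number $\alpha$ and a measurable function $\rho$ with $|\alpha|\le1$ and $|\rho(s)|\le1/s$, and if $|\mathbb E\,g(\mu Y_1/\sigma)|\le1$ for all $\mu>0$.

Since $\omega$ and the sine integral are bounded, $C^{-1}\{K(t,\cdot)-K(t,0)\}$ is admissible with bandwidth $t\bar\sigma/\sigma$. The same holds for Chen's extension to a function $\phi$ of bounded variation on $[a,b]$. Indeed, the Fourier transform of such a $\phi$ is $O(1/s)$, and its Dirichlet integrals are uniformly bounded. The term with $\alpha$ covers the process $S_{1,m}$ in Appendix A.5 of Chen (2019b).

### 2.3 An overview on the arguments

As a function of $w=\sqrt{2\sigma Tx}$, the matching function resembles $e^w\cos w$. Since $w$ has Gaussian tails, the summands have log-normal tails. The largest contribution to $e_m(t)$ is about $e^{W_t}/m$, which equals one at $t=\hat t_m$. We show that the remaining summands cause no earlier breakdown and cannot cancel the largest one.

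When $\sigma=1/2$ and all means equal $M$, we have $k(T,z_i)=\cosh\{(1+\iota)\sqrt{MT}\,N_i\}$ with $N_i$ standard normal. The critical speed $2MT=L$ is then the point where the three phases of the complex random energy model meet.

## 3 Results for arbitrary means

### 3.1 An empirical concentration inequality

For $\ell\ge1$ and $w\ge0$, define
$$H_\ell(w)=\max_{0\le u\le1}\Big(wu-\frac{\ell u^2}2\Big)=\begin{cases}w^2/(2\ell),&w\le\ell,\\ w-\ell/2,&w>\ell.\end{cases}$$

**Theorem 1.** *Let $\boldsymbol\mu\in(0,\infty)^m$, $1\le r\le m/e$ and $\ell=\ln(m/r)$. With probability at least $1-4e^{-r}$, for every $T>0$ and every admissible $g$ with bandwidth $T$,*
$$\Big|\frac1m\sum_{i=1}^m\{g(z_i)-\mathbb Eg(z_i)\}\Big|\le C(\ell+W)^{\sigma+3}\sqrt{\frac rm}\;e^{H_\ell(W)},\qquad W=\sqrt{2\sigma Tz_*},$$
*where $C$ depends only on $\sigma$. In particular, on the same event,*
$$|e_m(t)|\le C(\ell+W_t)^{\sigma+3}\sqrt{\frac rm}\;e^{H_\ell(W_t)}\qquad\text{for all }t>0.\tag{4}$$

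For $W_t\le\ell$ the bound is sub-Gaussian, with the observable scale $\exp(\bar\sigma tz_*/\ell)$. Since (4) holds for all $t$ at once, $t$ may be chosen from the data.

### 3.2 A matching lower bound

We introduce two conditions:

- **A1)** $K$ is given by (2), and $\omega(s)=\frac{\nu+1}2(1-|s|)^\nu$ for an integer $\nu\ge0$.
- **A2)** $\mu_*\ge c_0$ for a fixed $c_0>0$.

The uniform and triangular densities correspond to $\nu=0$ and $\nu=1$.

**Theorem 2.** *Assume A1) and A2). There is a constant $t_0$ such that, for all $m\ge3$, $t\ge t_0$ and $R\ge1$,*
$$\Pr\Big(W_t\ge L,\ \ |e_m(t)|\le m^{-1}W_t^{-R}e^{W_t}\Big)\le C\big(e^{-cR}+L^{-2\sigma}\big).$$

On the event $\{t\ge\hat t_m\}$, Theorems 1 and 2 together give
$$\ln|e_m(t)|=\sqrt{2\bar\sigma tz_*}-\ln m+O_{\Pr}(\ln W_t).$$

### 3.3 The speed limit and a data-driven estimator

Let $\Lambda_m=\max_{1\le k\le m}\mu_{(k)}\ln(k+1)$.

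**Corollary 1.**

*(i) Fix $\gamma\in(0,1)$ and $\varepsilon>0$. For all large $m$ and all $\boldsymbol\mu$,*
$$\Pr\Big(\sup_{t\le\gamma\hat t_m}|e_m(t)|>L^{\sigma+5}m^{-(1-\gamma)/2}\Big)\le\frac4m,$$
$$\Pr\Big(\sup_{t\le\gamma\hat t_m}|e_m(t)|>\varepsilon\Big)\le4\exp\big(-m^{1-\sqrt\gamma}L^{-2\sigma-8}\big).$$

*(ii) Assume A1) and A2). For $\gamma>1$ and nonrandom $t_m\to\infty$,*
$$\Pr\big(t_m\ge\gamma\hat t_m,\ |e_m(t_m)|\le m^{(\sqrt\gamma-1)/2}\big)\to0.$$

*(iii) Assume A1) and A2). A nonrandom sequence $t_m\to\infty$ with $e_m(t_m)\rightsquigarrow0$ exists if and only if $\Lambda_m=o(L^2)$.*

**Corollary 2.** *Assume A2) and fix $\gamma\in(0,1)$. If*
$$(1+u_m^{-1})\Lambda_m/L^2=o(\pi_{1,m}),$$
*then $\pi_{1,m}^{-1}\hat\varphi_m(\gamma\hat t_m,\mathbf z)\rightsquigarrow1$.*

Chen's consistency classes require $(1+u_m^{-1})\mu_*/L=o(\pi_{1,m})$. Since $\Lambda_m\le\mu_*\ln(m+1)$, the condition in Corollary 2 is weaker, and its estimator needs no knowledge of $\mu_*$.

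For example, let one mean equal $L^{3/2}$ while the others stay bounded. Chen's speed then tends to zero, whereas $\hat t_m$ is of order $L^{1/2}$. In the other direction, the exponential quantiles $\mu_{(k)}=\ln\{(m+1)/k\}$ have $\Lambda_m\sim L^2/4$. Under A1), no diverging speed gives a vanishing error for these means.

## 4 Results for bounded means

In this section we assume A1) and fix $M\ge b$. Put
$$\lambda=MT=Mt\bar\sigma/\sigma,\qquad j=\begin{cases}\nu,&\sigma<1,\\0,&\sigma\ge1,\end{cases}\qquad\beta=\sigma+\tfrac32+2j.$$
Let $v$ be the variance of $K(t,z_1)$ when $\mu_1=M$.

**Theorem 3.** *Let $t=t_m\to\infty$ be nonrandom.*

*(i) We have $v\asymp\lambda^{-\beta}e^{2\lambda}$, and $\mathbb V\{e_m(t)\}\le Cv/m$ whenever $\mu_*\le M$.*

*(ii) Suppose that all means equal $M$ and that $(L-2\lambda)/(2\sqrt\lambda)\to\xi\in(-\infty,\infty]$. Then $\sqrt{m/v}\,e_m(t)$ converges in law to a centered normal variable with variance $\Phi(\xi)$.*

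*(iii) The convergence $e_m(t_m)\rightsquigarrow0$ holds uniformly over $\boldsymbol\mu\in(0,M]^m$ if and only if*
$$2\lambda-\ln m-\beta\ln\ln m\to-\infty.$$

So, uniformly over bounded means, Chen's maximal speed can be multiplied by exactly $2$ for the bounded null. For the one-sided null the factor is exactly $2\max\{1,\sqrt2\sigma\}/\bar\sigma$.

For heterogeneous means the variance does not locate the limit. Fix $\kappa\in(0,1)$, let $\lceil m^\kappa\rceil$ means equal $M$, and let the others be at most $\kappa M$. Then $\sigma z_*/(\kappa ML)\rightsquigarrow1$, so the limit is $2\lambda\sim L/\kappa$. If $2\lambda/L$ converges to a point of $(2-\kappa,1/\kappa)$, the error tends to zero in probability at a polynomial rate. Yet its variance is at least $m^{\kappa-2}v$, which tends to infinity.

**Theorem 4.** *Fix $\gamma\in(0,1)$ and $\varepsilon>0$. If $t_m\to\infty$ is nonrandom and $2\lambda\le\gamma L$, then*
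$$\sup_{\boldsymbol\mu\in(0,M]^m}\Pr\big(|e_m(t_m)|>\varepsilon\big)=m\exp\Big\{-(1+o(1))\frac{(\ln m)^2}{2\lambda}\Big\}.$$
*In particular, this probability is $m^{1-1/\gamma+o(1)}$ when $2\lambda=\gamma L$.*

Thus no bound of the form $\exp(-m^c)$ holds at such a speed, however slowly it diverges. Corollary 1(i) achieves one because an unusually large observation lowers $\hat t_m$. Our last result shows that (4) can be improved only in its logarithmic factor.

**Corollary 3.** *Let all means equal $M$, let $r=o(m)$ be a positive integer, and put $\ell=\ln(m/r)$. If $t=t_m\to\infty$ and $2\lambda\le\ell$, then for all large $m$, with probability at least $e^{-r}$,*
$$|e_m(t)|\ge\ell^{-C}\sqrt{r/m}\;e^{H_\ell(W_t)}.$$

## 5 Discussion

Under A1) and A2), the largest observation determines the speed at which Chen's estimators break down. Stopping at a fixed fraction of that speed removes the unknown largest mean from their tuning. It also turns a log-normal failure probability into a stretched exponential one.

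Three limitations remain. The constants are not explicit, so (4) is not yet a numerical confidence band. The lower bounds are proved for nonrandom $t$ and for the two constructions in (2), and not for the extension to a general $\phi$. Finally, both main proofs use independence.

## Appendix A. Auxiliary results and their proofs

### A.1 Quoted results

With $\zeta=(1+\iota)w$, we have $h(w)=\Gamma(\sigma)(\zeta/2)^{1-\sigma}I_{\sigma-1}(\zeta)$. The large-argument expansions of Bessel functions (Olver, 1974, Chapter 7) give
$$|h(w)|+|h'(w)|\le C(1+|w|)^{1/2-\sigma}e^{|\Re\zeta|},\qquad w\in\mathbb C.\tag{5}$$
They also give, as $w\to\infty$ in $|\arg w|\le\pi/8$ and for a constant $c_\sigma\ne0$,
$$h(w)=c_\sigma w^{1/2-\sigma}e^{(1+\iota)w}\{1+O(|w|^{-1})\},\qquad \frac{h'(w)}{h(w)}=1+\iota+O(|w|^{-1}).\tag{6}$$
By (5) and $h(w)-1=O(w^2)$ near zero, any $g$ with the representation in Definition 1 satisfies
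$$\big|g\big(w^2/(2\sigma T)\big)\big|\le|h(w)-1|+2\int_0^1|h(wu)-1|\frac{du}u\le C(1+w)^{1/2}e^{w},\qquad w\ge0.\tag{7}$$
The same calculation bounds its entire extension in $w$ by $C(1+|w|)^{1/2}e^{|\Re w|+|\Im w|}$.

*Bernstein's inequality* (Pinelis, 1994, Theorem 3.4). Let $\xi_i$ be independent centered elements of a separable Hilbert space with $\|\xi_i\|\le B_0$ and $\sum\mathbb E\|\xi_i\|^2\le V_0$. Then
$$\Pr\Big(\Big\|\sum\xi_i\Big\|\ge y\Big)\le2\exp\Big\{-\frac{y^2}{2V_0+2B_0y/3}\Big\}.$$

*Cartan's estimate* (Levin, 1980, Chapter I, Theorem 11). Let $f$ be holomorphic on $|\zeta|\le2eR_0$ with $f(0)=1$ and $|f|\le M_0$, and let $0<\eta\le1$. Then
$$\ln|f|\ge-\{2+\ln(3e/(2\eta))\}\ln M_0$$
on $|\zeta|\le R_0$, outside discs whose radii sum to at most $4\eta R_0$.

### A.2 Truncated means

The absolute mean of a summand can be huge although its mean is bounded. The next lemma transfers this cancellation to truncated means.

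**Lemma 1.** *Let $y>0$, $w\ge0$ and $U=\sqrt{Y_1/y}$. If $|G(u)|\le(1+wu)^{1/2}e^{wu}$ for $u\ge0$ and $|\mathbb EG(U)|\le1$, then*
$$|\mathbb E\,G(U)1_{\{U>1\}}|\le C(1+w)^{1/2}e^w(1+y)^\sigma e^{-y}.$$

*Proof.* The density of $U$ is $2y^\sigma u^{2\sigma-1}e^{-yu^2}/\Gamma(\sigma)$, and
$$wu-yu^2=w-y-y(u-1)^2+(w-2y)(u-1).$$
Let $I=(1,\infty)$ if $w\le2y$, and let $I=(0,1]$ otherwise. On $I$ the last term is nonpositive and $1+wu\le(1+w)(1+2yu)$. Substituting $x=u\sqrt y$ gives
$$\mathbb E|G(U)|1_I(U)\le C(1+w)^{1/2}e^{w-y}\int_0^\infty x^{2\sigma-1}(1+2x\sqrt y)^{1/2}e^{-(x-\sqrt y)^2}dx.$$
The integral is at most $C(1+y)^\sigma$, which settles the case $w\le2y$. If $w>2y$, subtract the expectation over $I$ from $\mathbb EG(U)$ and use $1\le e^{w-y}$. ∎

### A.3 Asymptotics of the matching functions

In the rest of this appendix we assume A1). Let $F_t(w)=K(t,w^2/(2\sigma T))$, extended to an entire function of $w$. Put
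$$\Delta=w+T,\qquad d_\tau=(1+\iota)w/2-\iota T\tau.$$

**Lemma 2.** *Uniformly for real $w\ge\max\{C,T^{1/4}\}$,*
$$F_t(w)=\Re\big[h(w)\{B(w)+O(\Delta^{-j-2})\}\big],\qquad B(w)=\sum_\tau c_\tau e^{-\iota T\tau}d_\tau^{-j-1}.$$
*Here $\tau$ ranges over the finite endpoints of the null set, and the $c_\tau$ are nonzero constants of equal modulus. Moreover, $|B|\le C\Delta^{-j-1}$, $|B'|\le C\Delta^{-j-2}$ and*
$$|B(w)|\ge\begin{cases}c\,\Delta^{-j-1}&\text{for the one-sided null},\\ c\,T\,|w-T(a+b)|\,\Delta^{-j-3}&\text{for the bounded null}.\end{cases}\tag{8}$$

*Proof.* By (7), a term of (2) with bandwidth smaller than $T$ is $O(e^{(1-c)w})$. So is the contribution of the frequencies $s\le T/2$ to any term. These quantities are absorbed by the error term, because $\Delta\le w+w^4$.

What remains are real parts of constant multiples of
$$J=\int_{1/2}^1h(w\sqrt u)\,e^{-\iota T\tau u}q(u)\,du.$$
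For $D_\tau$ we have $q(u)=1/u$ and set $n=0$. For $P_\tau$ we have $q(u)=(1-u)^\nu$ and set $n=\nu$.

Replace the path by the segments from $1/2$ to $u_0=1-y_0e^{\iota\pi/8}$ and from $u_0$ to $1$, where $y_0$ is a small constant. On both segments $|e^{-\iota T\tau u}|\le1$ and
$$[\Re\{(1+\iota)\sqrt u\}]^2=|u|+|\Im u|.$$
This convex function is smaller than $1$ at $1/2$ and at $u_0$. By (5), the first segment contributes $O(e^{(1-c)w})$.

On the second segment write $u=1-p$ with $p=ye^{\iota\pi/8}$. By (6), the integrand is
$$h(w)e^{-\iota T\tau}p^n\exp\{-d_\tau p+O(y+wy^2)\}.$$
Also,
$$\Re(d_\tau e^{\iota\pi/8})=\tfrac w2\big(\cos\tfrac\pi8-\sin\tfrac\pi8\big)+T\tau\sin\tfrac\pi8\ge c\Delta,$$
so $|d_\tau|\asymp\Delta$. For small $y_0$, deleting the $O$-term changes the integral by at most
$$C|h(w)|\int_0^\infty y^n(y+wy^2)e^{-c\Delta y/2}\,dy\le C|h(w)|\Delta^{-n-2}.$$
Hence
$$J=h(w)e^{-\iota T\tau}\{n!\,d_\tau^{-n-1}+O(\Delta^{-n-2})\}.$$

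Collecting the leading terms gives the constants:

- If $\sigma<1$, then $c_a=c_b=-(\nu+1)!/2$.
- If $\sigma>1$, or if $\sigma=1$ and $\nu\ge1$, then $c_a=-c_b=1/(\iota\pi)$.
- If $\sigma=1$ and $\nu=0$, then $c_a=1/(\iota\pi)-1/2$ and $c_b=-1/(\iota\pi)-1/2$.

The upper bounds on $B$ and $B'$, and the first case of (8), follow from $|d_\tau|\asymp\Delta$. For the second case, use
$$|B|\ge|c_b|\,\big||d_a|^{-j-1}-|d_b|^{-j-1}\big|,\qquad |d_a|^2-|d_b|^2=T(b-a)\{w-T(a+b)\}.\qquad∎$$

### A.4 Level sets of the matching functions

**Lemma 3.** *There is a constant $t_0$ such that, for $t\ge t_0$, real $n\ge\max\{C,T^{1/4}\}$, $y\in\mathbb R$ and $R\ge1$, the set*
$$\{w\in[n,n+1]:|F_t(w)-y|\le w^{-R}e^w\}$$
*has Lebesgue measure at most $Ce^{-cR}$.*

*Proof.* Let $A$ be a large constant and put $t_0=A$, so that $T\ge A$. For the one-sided null take $w_1=n$. For the bounded null choose $w_1\in\{n,n+2A\}$ with $\delta:=|w_1-T(a+b)|\ge A$. Then $\Delta\le C(T+\delta)$ at $w_1$, so $T\delta/\Delta\ge cA$. In both cases (8) gives $|B(w_1)|\ge cA\Delta^{-j-2}$, with $c$ independent of $A$.

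Fix $A$ large, and then take $n$ large. By Lemma 2 and (6), for $w\in[w_1,w_1+2\pi]$,
$$F_t(w)=\Re\big[h(w_1)B(w_1)e^{(1+\iota)(w-w_1)}\{1+\vartheta(w)\}\big],\qquad|\vartheta(w)|\le\tfrac12.$$
Let $q_0=|h(w_1)B(w_1)|/2$, so that $q_0\ge n^{-C}e^n$. On this interval $F_t$ takes a value at least $q_0$ and a value at most $-q_0$. Hence $|F_t(w_2)-y|\ge q_0$ at some point $w_2$ of the interval.

Apply Cartan's estimate to
$$f(\zeta)=\frac{F_t(w_2+\zeta)-y}{F_t(w_2)-y},\qquad R_0=2A+2\pi+1.$$
On $|\zeta|\le2eR_0$, the complex form of (7) gives
$$|f(\zeta)|\le1+|F_t(w_2+\zeta)-F_t(w_2)|/q_0\le n^C.$$
Thus $|F_t(w)-y|\ge n^{-C\{1+\ln(1/\eta)\}}e^n$ on $[n,n+1]$, outside a set of measure at most $8\eta R_0$.

Take $\eta=e^{-cR}$ with $c$ small. Once $R$ exceeds a constant, the last lower bound is larger than $w^{-R}e^w$. Smaller values of $R$ are covered by enlarging $C$. ∎

## Appendix B. Proofs related to arbitrary means

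### B.1 Proof of Theorem 1

Choose the nonrandom level $z^\circ$ so that $\sum_i\Pr(z_i>z^\circ)=r$. Put $y_i=\sigma z^\circ/\mu_i$ and $U_i=\sqrt{z_i/z^\circ}=\sqrt{Y_i/y_i}$. Then
$$\sum_iQ(y_i)=r=me^{-\ell}.$$

Let $N=\#\{i:U_i>1\}$. We have $\Pr(N=0)\le e^{-r}$ and $\Pr(N>3r)\le e^{(e-1)r-3r}\le e^{-r}$. We work on the event $1\le N\le3r$. There $w_0:=\sqrt{2\sigma Tz^\circ}\le W$ for every $T$.

Write $\sum_i\{g(z_i)-\mathbb Eg(z_i)\}=\Sigma_1-\Sigma_2+\Sigma_3$, where
$$\Sigma_1=\sum_ig(z_i)1_{\{U_i>1\}},\qquad\Sigma_2=\sum_i\mathbb E\,g(z_i)1_{\{U_i>1\}},$$
and $\Sigma_3$ is the centered sum of the variables $g(z_i)1_{\{U_i\le1\}}$.

*Step 1: the large observations.* By (7), $|\Sigma_1|\le Cr(1+W)^{1/2}e^W$. Separating the indices with $y_i\le2\ell$ from the others and using (1),
$$\sum_i(1+y_i)^\sigma e^{-y_i}\le C\ell\sum_iQ(y_i)+Cme^{-\ell}\le C\ell r.$$
Lemma 1 therefore gives $|\Sigma_2|\le C\ell r(1+W)^{1/2}e^W$. Since
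$$re^W=\sqrt{mr}\,e^{W-\ell/2}\le\sqrt{mr}\,e^{H_\ell(W)},$$
both sums satisfy the required bound.

*Step 2: the remaining observations.* Consider the Hilbert space of absolutely continuous complex functions $f$ on $[0,\infty)$ with $f(0)=0$ and
$$\|f\|^2=\int_0^\infty(|f|^2+|f'|^2)<\infty.$$
Its elements satisfy $|f(w)|\le\min\{1,\sqrt w\}\|f\|$. Define
$$X_i(w)=(1+w)^{-2}e^{-H_\ell(w)}\{h(wU_i)-1\}1_{\{U_i\le1\}}.$$
By (5), the bound $0\le H_\ell'\le1$ and the definition of $H_\ell$,
$$|X_i(w)|+|X_i'(w)|\le C(1+w)^{-3/2}e^{\ell U_i^2/2}1_{\{U_i\le1\}}.$$
Hence $\|X_i\|\le Ce^{\ell U_i^2/2}1_{\{U_i\le1\}}\le C\sqrt{m/r}$. Next,
$$\mathbb E\,e^{\ell U_i^2}1_{\{U_i\le1\}}=\frac{y_i^\sigma}{\Gamma(\sigma)}\int_0^1x^{\sigma-1}e^{(\ell-y_i)x}dx.$$
If $y_i>2\ell$, this is at most $2^\sigma$. Otherwise it is at most
$$Cy_i^\sigma(1+e^{\ell-y_i})\le C\ell^\sigma+C\ell e^\ell Q(y_i).$$
Therefore $\sum_i\mathbb E\|X_i\|^2\le Cm\ell^{\sigma+1}$. By Bernstein's inequality, with probability at least $1-2e^{-r}$,
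$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|\le C\ell^{(\sigma+1)/2}\sqrt{mr}.$$

Let $S(w)$ be the centered sum of the variables $\{h(wU_i)-1\}1_{\{U_i\le1\}}$. On the last event, for all $w\ge0$,
$$|S(w)|\le C\ell^{(\sigma+1)/2}\sqrt{mr}\,\min\{1,\sqrt w\}(1+w)^2e^{H_\ell(w)}.$$
Definition 1 and Fubini's theorem now give
$$|\Sigma_3|\le|S(w_0)|+2\int_0^{w_0}|S(w)|\frac{dw}w\le C\ell^{(\sigma+1)/2}\sqrt{mr}\,(1+W)^2e^{H_\ell(W)}.$$

None of the events used depends on $T$ or $g$, and their intersection has probability at least $1-4e^{-r}$. ∎

### B.2 Proof of Theorem 2

We may assume that $m$ is large. Put $w_i=\sqrt{2T\mu_iY_i}$, so that $K(t,z_i)=F_t(w_i)$ and $W_t=\max_iw_i$. Let $w^\circ=\max\{L,T^{1/4}\}$.

If $w^\circ>L$, then $T>L^4$, and A2) gives
$$\Pr(W_t\le w^\circ)\le\Pr(2c_0Y_1\le T^{-1/2})\le CL^{-2\sigma}.$$
Also $\Pr(\max_iY_i>2L)\le mQ(2L)\le CL^{-2\sigma}$. It remains to treat the event on which $W_t>w^\circ$ and all $Y_i\le2L$.

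Fix $i$ and condition on the other observations. This fixes
$$w'=\max\{w^\circ,\max_{l\ne i}w_l\},\qquad y'=w'^2/(2T\mu_i),$$
and a real number $y$ such that $m|e_m(t)|=|F_t(w_i)-y|$. If $w_i>w'$ and $Y_i\le2L$, then $y'\le2L$. So we need only consider conditionings with $y'\le2L$.

Given also $w_i>w'$, the density of $w_i$ at $w>w'$ is
$$\frac{2x^\sigma e^{-x}}{\Gamma(\sigma)\,w\,Q(y')},\qquad x=\frac{w^2}{2T\mu_i}\ge y'.$$
It is unimodal, and by (1) it is at most $C(1+y')/w'\le C$. Its suprema over the intervals $[w'+n,w'+n+1]$, $n=0,1,\ldots$, therefore have a bounded sum. Applying Lemma 3 to each interval gives
$$\Pr\big(|F_t(w_i)-y|\le w_i^{-R}e^{w_i}\ \big|\ (z_l)_{l\ne i},\ w_i>w'\big)\le Ce^{-cR}.$$

As $i$ varies, the events $\{w_i>w'\}$ are disjoint and cover $\{W_t>w^\circ\}$ up to a null set. On the $i$th event $W_t=w_i$. Summing over $i$ completes the proof. ∎

### B.3 Proofs of Corollaries 1 and 2

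For the first bound in Corollary 1(i), take $r=L$ in (4). For $t\le\gamma\hat t_m$ and large $m$,
$$H_\ell(W_t)\le\gamma L^2/(2\ell)\le\gamma L/2+\ln L,$$
which gives the claim. For the second bound, take $r=m^{1-\sqrt\gamma}L^{-2\sigma-8}$ and use
$$\sqrt{r/m}\,e^{H_\ell(W)}\le e^{-(\ell-W)/2}\qquad\text{for }W\le\ell.\tag{9}$$
The right side of (4) is then at most $C/L$.

Part (ii) follows from Theorem 2 with $R=\sqrt L$, since $W^{-R}e^W\ge m^{\sqrt\gamma-o(1)}$ for all $W\ge\sqrt\gamma L$.

For part (iii), we compare $z_*$ with $\Lambda_m$. First,
$$\Pr(z_*>A\Lambda_m)\le\sum_{k\ge1}Q\{\sigma A\ln(k+1)\}\to0\qquad\text{as }A\to\infty,$$
so $z_*=O_{\Pr}(\Lambda_m)$. Second, if $k$ attains the maximum defining $\Lambda_m$, then by (1)
$$\Pr\{z_*\le\Lambda_m/(2\sigma)\}\le\exp\big[-kQ\{\tfrac12\ln(k+1)\}\big]\le1-c.$$

If $\Lambda_m=o(L^2)$, the first comparison and part (i) show that $t_m=L/\sqrt{\Lambda_m}$ works. Conversely, if $t_m\to\infty$ and $e_m(t_m)\rightsquigarrow0$, then part (ii) gives $\Pr(\hat t_m>t_m/2)\to1$. Thus $z_*/L^2\rightsquigarrow0$, and the second comparison forces $\Lambda_m=o(L^2)$.

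For Corollary 2, we have $1/\hat t_m=O_{\Pr}(\Lambda_m/L^2)$. By (3), the bias at $\gamma\hat t_m$ is $o_{\Pr}(\pi_{1,m})$. By A2), the hypothesis also implies $L^2\pi_{1,m}\to\infty$. So Corollary 1(i) makes the stochastic error $o_{\Pr}(\pi_{1,m})$ as well. ∎

## Appendix C. Proofs related to bounded means

When $\mu_1=M$, the variable $w_1=\sqrt{2\lambda Y_1}$ has density
$$f_\lambda(w)=\frac{2^{1-\sigma}}{\Gamma(\sigma)}\lambda^{-\sigma}w^{2\sigma-1}e^{-w^2/(2\lambda)}.$$
Completing the square gives
$$w^{1-2\sigma}e^{2w}f_\lambda(w)=\frac{2^{1-\sigma}}{\Gamma(\sigma)}\lambda^{-\sigma}e^{2\lambda}e^{-(w-2\lambda)^2/(2\lambda)}.\tag{10}$$

### C.1 Proof of Theorem 3

*Part (i).* For $w<\lambda/2$, (7) gives $F_t(w)^2\le C\lambda e^\lambda$. For $w\ge\lambda/2$, Lemma 2 gives $|F_t(w)|\le\bar F(w)$, where
$$\bar F(w)=C\lambda^{-j-1}w^{1/2-\sigma}e^w1_{\{w\ge\lambda/2\}}.$$
For large $\lambda$, we have $(\ln\bar F)'\ge1/2$ on $[\lambda/2,\infty)$, so $\bar F$ is nondecreasing. By (10), $\mathbb E\bar F(w_1)^2\le C\lambda^{-\beta}e^{2\lambda}$ when $\mu_1=M$. By stochastic ordering, the same bound holds when $\mu_1\le M$.

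Since $2M-a-b\ge b-a$, Lemma 2 gives $|B(2\lambda)|\asymp\lambda^{-j-1}$. It also gives, uniformly on $|w-2\lambda|\le\lambda^{2/3}$,
$$F_t(w)=|c_\sigma B(2\lambda)|\,w^{1/2-\sigma}e^w\{\cos(w+\vartheta_t)+o(1)\},$$
where the phase $\vartheta_t$ does not depend on $w$. The preceding bounds and (10) show that other values of $w$ contribute $o(\lambda^{-\beta}e^{2\lambda})$ to the second moment.

By (10) and the Riemann–Lebesgue lemma, $\cos^2$ averages to $1/2$. Since $\mathbb EF_t(w_1)=O(1)$, we conclude that $v\asymp\lambda^{-\beta}e^{2\lambda}$ and that, when $\mu_1=M$,
$$v^{-1}\,\mathbb E\,F_t(w_1)^21_{\{w_1\le2\lambda+x\sqrt\lambda\}}\to\Phi(x)\qquad\text{uniformly in }x.\tag{11}$$

*Part (ii).* Define $w^\sharp$ by $\bar F(w^\sharp)=\sqrt{mv}$. Then $2w^\sharp=L+2\lambda+O\{\ln(L+\lambda)\}$, so $(w^\sharp-2\lambda)/\sqrt\lambda\to\xi$. Split $F_t(w_1)=G_1+G_2+G_3$ according to whether $w_1$ lies below, inside or above the interval $[w^\sharp-\ln\lambda,\,w^\sharp+\ln\lambda]$.

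By (11), $\mathbb EG_2^2=o(v)$. Also,
$$m\,\mathbb E|G_3|\le\frac{m\,\mathbb E\bar F(w_1)^2}{\sqrt{\lambda mv}}=o(\sqrt{mv}).$$
So the centered sums of $m$ independent copies of $G_2$ and of $G_3$ are $o_{\Pr}(\sqrt{mv})$.

For $G_1$, we have $|G_1|=o(\sqrt{mv})$ uniformly, and $\mathbb EG_1^2/v\to\Phi(\xi)$ by (11). By (7), $\mathbb E|G_1|\le\lambda^Ce^{\lambda/2}=o(\sqrt v)$. Lindeberg's theorem gives the claim.

*Part (iii).* By part (i), the stated condition is equivalent to $v/m\to0$, so it is sufficient. Suppose that it fails, and let all means equal $M$. Along a subsequence, $v/m\ge c$ and $(2\lambda-L)/\sqrt\lambda$ has a limit in $[0,\infty]$.

If the limit is finite, part (ii) shows that $e_m(t_m)$ does not tend to zero in probability. If it is infinite, then $2\lambda\ge L+\sqrt L$ eventually. By (1), $\max_iY_i\ge L-2\ln L$ with probability tending to one, and on this event $W_t\ge L+\sqrt L/3$. Theorem 2 with $R=L^{1/4}$ then shows that $|e_m(t_m)|$ diverges in probability. ∎

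### C.2 Proof of Theorem 4

Take $r=L^3$ in Theorem 1. By (9), the bound (4) tends to zero uniformly on $\{W_t\le L-\sqrt L\}$. So, for $\mu_*\le M$ and large $m$,
$$\Pr(|e_m(t)|>\varepsilon)\le4e^{-L^3}+mQ\{(L-\sqrt L)^2/(2\lambda)\}.$$
By (1), this gives the upper bound.

For the lower bound, let all means equal $M$ and put $n=L+\sqrt L$. Fix $R$ so large that the measure in Lemma 3 is at most $1/2$. For large $m$ we have $w^{-R}e^w>\varepsilon m$ on $[n,n+1]$. The events
$$E_i=\Big\{w_i\in[n,n+1],\ \max_{l\ne i}w_l<n,\ |e_m(t)|>\varepsilon\Big\}$$
are disjoint. Conditioning on $(z_l)_{l\ne i}$ and applying Lemma 3 gives
$$\Pr(E_i)\ge\tfrac12\,\Pr\Big(\max_{l\ne i}w_l<n\Big)\min_{[n,n+1]}f_\lambda.$$
The probability on the right tends to one because $2\lambda\le\gamma L$. The minimum is $\exp\{-(1+o(1))L^2/(2\lambda)\}$. Summing over $i$ gives the lower bound. ∎

### C.3 Proof of Corollary 3

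Divide the sample into $r$ blocks of sizes $\lfloor e^\ell\rfloor$ or $\lceil e^\ell\rceil$. Apply Theorem 3(ii) to a single block, along subsequences. Since $2\lambda\le\ell$, every limiting variance is at least $1/2$. So the centered sum of the $K(t,z_i)$ over the block exceeds $0.1\sqrt{vm/r}$ with probability at least $0.44-o(1)$. By (1), all $Y_i$ in the block are at most $\ell+\sigma\ln\ell$ with probability $1-o(1)$.

For large $m$, both events hold in a given block with probability at least $1/e$. By independence, they hold in every block with probability at least $e^{-r}$. In that case
$$|e_m(t)|\ge0.1\sqrt{rv/m},\qquad H_\ell(W_t)\le W_t^2/(2\ell)\le\lambda+\sigma\ln\ell.$$
The claim follows from $v\asymp\lambda^{-\beta}e^{2\lambda}$ and $\lambda\le\ell$. ∎
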